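# Rectangles, Wyner's Common Information, and Shared Resources in Two-Sender Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two senders, each holding part of a set of messages, broadcast over a noiseless channel to receivers that each want one message and know some others. This is two-sender unicast index coding (TSUIC). The senders cannot encode their private messages together, so they may need more transmissions than a single sender. We show that two basic measures of two-party correlation arise as this loss. For every finite bipartite graph with an edge, we construct a sequence of TSUIC problems whose normalized loss tends to the rectangle bound of the graph. For every pair of finite random variables, we construct a sequence whose normalized loss under vanishing error tends to Wyner's common information of the pair. The converses cover nonlinear codes of every length. We then determine exactly which resources shared by the senders, among those closed under parallel use and local processing, lower the optimal broadcast rate of some TSUIC problem. In particular, on some problems, entangled senders achieve with zero error a rate that unassisted senders cannot achieve even with vanishing error. Our problems are very large, and we give no rate of convergence.

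## I. Introduction

In index coding, a sender broadcasts to receivers that already know some of the messages, and it uses this side information to shorten the broadcast. The problem is due to Birk and Kol [1]. When the messages are stored in several places, several senders must share the broadcast. Ong, Ho and Lim [2] studied this setting for receivers that each know one message.

Thapa, Ong and Johnson [3] introduced two-sender unicast index coding (TSUIC). They reduced it to single-sender unicast index coding (SSUIC) when one sender has every message, and when no message is common to the senders. They also extended the cycle-cover, clique-cover and local-chromatic schemes to two senders. Later works expressed the two-sender rate through single-sender rates when the side information between the three sub-problems is fully participated [4], [5]. Composite coding and polymatroidal bounds settled many small multi-sender problems [6], [7].

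Behind these results lies the question of what the sender constraint costs. Once the common messages are fixed, the private messages that produce a given codeword form a rectangle, that is, a product set. The cost of using rectangles is measured by the rectangle bound in communication complexity [8], and by Wyner's common information in information theory [9]. However, an index-coding problem has independent uniform messages of unbounded length and no channel law. It is not clear that such a problem can impose any particular graph or distribution on the senders.

Chan and Grant [10] showed that a noiseless network can impose prescribed entropies. Thakor, Chan and Grant [11] showed that the exact entropies of enough auxiliary variables determine a distribution. That statement does not apply to long codes, whose entropies are known only after scaling and up to a small relative error. Non-Shannon inequalities [12], [13] do apply to long codes, and they give lower bounds on common information. To our knowledge, it had not been shown that bounds of this kind can approach the true value for every distribution.

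The same difficulty arises when the senders share a resource such as entanglement. Entanglement can increase the capacity of multiple-access channels [14], [15], but there a channel law acts on each letter of the inputs. Entropies alone can be insensitive to entanglement, as they are in the standard Bell scenario [16].

### A. Our contributions

We construct, from any finite bipartite graph or joint distribution, an explicit sequence of TSUIC problems, and find the limits of their suitably normalized one-sender and two-sender rates (Theorem 1). The difference is the rectangle bound for a graph and, under vanishing error, Wyner's common information for a distribution.

The converse rests on a rigidity theorem for limits of entropy functions (Theorem 2). It derives a single-letter bound without assuming that the code has any letters.

We then give necessary and sufficient conditions, under zero error and under vanishing error, for a shared resource to lower the rate of some TSUIC problem (Theorem 3). Entanglement meets both conditions (Corollary 1).

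The converse uses compactness, so it does not say how far along a sequence a given gap appears. The loss in our problems is a small fraction of their total rate. We do not give a formula for the rate of an arbitrary TSUIC problem.

## II. Problem Setup and Definitions

We use the setup of [3]. Logarithms are to base two.

- There are $N$ messages, each of $t$ bits.
- Sender $S_1$ holds the private messages $\mathcal P_1$, sender $S_2$ holds the private messages $\mathcal P_2$, and both hold the remaining, common, messages. The sender-constraint graph $G_o$ joins $\mathcal P_1$ to $\mathcal P_2$.
- Each message is requested by one receiver. The digraph $D$ has an arc from each receiver to each message it knows.

**Definition 1 (Codes and rates).** In a two-sender index code, each sender $S_j$ broadcasts a function $\mathcal C_j\in\{0,1\}^{\ell_j}$ of its messages. Each receiver decodes from $\mathcal C=(\mathcal C_1,\mathcal C_2)$ and its side information. The length of the code is $\ell=(\ell_1+\ell_2)/t$.

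The optimal broadcast rate $\beta(D,G_o)$ is the infimum of $\ell$ over codes that never err. The vanishing-error rate $\bar\beta(D,G_o)$ is the infimum of limiting lengths over sequences of codes with $t\to\infty$ and error probability tending to zero for uniform messages. The single-sender rates are $\beta(D)$ and $\bar\beta(D)$. Clearly $\bar\beta\le\beta$.

### A. Rectangles, common information and resources

Let $\mathcal U$ and $\mathcal V$ be finite sets, each given the structure of an abelian group. We identify a bipartite graph with its nonempty edge set $\Theta\subseteq\mathcal U\times\mathcal V$.

**Definition 2 (Rectangle bound).** Let $\rho(\Theta)$ be the largest size of a product set contained in $\Theta$. The rectangle bound of $\Theta$ is $\log(|\Theta|/\rho(\Theta))$.

For an edge-transitive graph, this is the amortized nondeterministic communication complexity of membership in $\Theta$ [8].

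**Definition 3 (Wyner's common information [9]).** For $(U,V)\sim P$, let $C(P)$ be the minimum of $I(U,V;W)$ over finite $W$ such that $U$ and $V$ are independent given $W$.

Thus $H(P)-C(P)$ is the largest average entropy in a decomposition of $P$ into product distributions. If $P$ is supported on $\Theta$, this is at most $\log\rho(\Theta)$.

**Definition 4 (Resource).** A *box* is a conditional distribution $p(a,b|x,y)$ on finite sets. Sender $S_1$ supplies $x$ and receives $a$, while $S_2$ supplies $y$ and receives $b$. A *resource* $\mathcal R$ is a nonempty set of boxes closed under parallel use and under deterministic local processing of inputs and outputs.

In an $\mathcal R$-assisted code, $(\mathcal C_1,\mathcal C_2)$ is the output of a box in $\mathcal R$ whose inputs are the senders' messages. The corresponding rates are $\beta^{\mathcal R}$ and $\bar\beta^{\mathcal R}$.

For example, the boxes obtained by local measurements on shared quantum states form a resource. The channel and the receivers are always classical.

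## III. Results

### A. The problems and their rates

We treat two cases together. In case (a), we are given a graph $\Theta$. In case (b), we are given a distribution $P$, and $\Theta$ is its support.

Let $\Omega$ be a countable product of cyclic groups with the uniform product measure. Its first factor is $\mathbb Z_2$, and every $\mathbb Z_m$ with $m\ge2$ occurs infinitely often. Let $\Omega_n$ be the product of the first $n$ factors.

Let $\mathcal F_n$ contain one function $f:\Theta\times\Omega_n\to\mathbb Z_{m_f}$ for each partition of $\Theta\times\Omega_n$, labelling its $m_f$ cells. Extend these functions by zero outside $\Theta$. Put $L=L_n=n|\mathcal F_n|$.

*Symbols.* The *source symbols* are $u\in\mathcal U$, $v\in\mathcal V$ and $c_1,\dots,c_n$. Each $c_k$ consists of a point $\omega\in\Omega_n$ and, for every $f\in\mathcal F_n$, an offset $d_f\in\mathcal V$ and a table $r_f:\mathcal V\to\mathbb Z_{m_f}$. For each $k$ and $f$, there are three *derived symbols*:
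$$\mathrm{tab}_f=\big(f(u,j-d_f,\omega)+r_f(j)\big)_{j\in\mathcal V},\qquad \mathrm{ptr}_f=v+d_f,\qquad \mathrm{key}_f=r_f(v+d_f).$$
We suppress the index $k$. This is the private simultaneous-message protocol of Feige, Kilian and Naor [17], and
$$f(u,v,\omega)=\mathrm{tab}_f(\mathrm{ptr}_f)-\mathrm{key}_f. \tag{1}$$
The *width* $w_s$ of a symbol $s$ is $L$ times the logarithm of its alphabet size, rounded down for source symbols and up for derived symbols.

*Demands.* A demand is any pair $(s,\mathcal A)$ such that $\mathcal A$ is a set of other symbols and $s$ is a function of them, over all source values with $(u,v)\in\Theta$. Every symbol has a demand.

In case (b), we add the following. For $i\in\Theta$, let $f_i\in\mathcal F_n$ correspond to the event that $(u,v)=i$ and the first coordinate of $\omega$ is 1. For each $k$, add a derived symbol $\mathrm{hash}_i$ of width $\lceil LP(i)\rceil+1$, and the two demands
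$$(\mathrm{hash}_i,\{u,v,c_k\}),\qquad(\mathrm{key}_{f_i},\{u,v,\mathrm{tab}_{f_i},\mathrm{ptr}_{f_i},\mathrm{hash}_i\}). \tag{2}$$

*The problem $(D_n,G_n)$.* For each demand $(s,\mathcal A)$, create a *bundle* of $w_s$ messages, said to be *attached* to $s$. The receivers of this bundle know all other bundles attached to $s$, and all messages attached to symbols in $\mathcal A$.

Messages attached to $u$ or to a tab symbol are private to $S_1$. Those attached to a $c_k$ are common. All others are private to $S_2$. Representing one symbol by several unicast messages follows Maleki, Cadambe and Jafar [18].

Define the baseline
$$\kappa_n=L\log(|\mathcal U||\mathcal V|)+\sum_{s\text{ derived}}w_s .$$

**Theorem 1.** *As $n\to\infty$, the following hold.*

*(a) For every graph $\Theta$,*
$$\frac{\kappa_n-\beta(D_n)}{L_n}\to\log|\Theta|,\qquad \frac{\kappa_n-\beta(D_n,G_n)}{L_n}\to\log\rho(\Theta),$$
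*and the same limits hold for $\bar\beta$.*

*(b) For every distribution $P$,*
$$\frac{\kappa_n-\bar\beta(D_n)}{L_n}\to H(P),\qquad \frac{\kappa_n-\bar\beta(D_n,G_n)}{L_n}\to H(P)-C(P).$$

*Hence the two-sender loss, divided by $L_n$, tends to the rectangle bound in case (a) and to $C(P)$ in case (b).*

We prove achievability here and the converse in Section III-E.

**Lemma 1.** *Suppose that $S_1$ and $S_2$ hold arbitrary sequences in $\mathcal U^T$ and $\mathcal V^T$. Suppose that each can choose a shift of its sequence, and that they can announce these shifts in $(\log(|\mathcal U||\mathcal V|)-\eta)T+o(T)$ bits in total, so that:*

- *in case (a), the shifted pair always lies in $\Theta^T$;*
- *in case (b), with probability tending to one, it lies in $\Theta^T$ and has empirical distribution $P+o(1)$.*

*Then $(D_n,G_n)$ has codes with length tending to $\kappa_n-L\eta$, with zero error in case (a) and vanishing error in case (b). The same holds for a single sender and for assisted senders.*

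*Proof.* Let $T=Lt$, and let $X_s\in\{0,1\}^{w_st}$ be the XOR of the bundles attached to $s$. For a source symbol, map $X_s$ injectively to a sequence of $T$ values of $s$. Shift the sequences of $u$ and $v$, and announce the shifts. For each derived symbol $s$, its sender computes its $T$ values, encodes them in $w_st$ bits, and broadcasts the XOR of these bits with $X_s$.

Given the broadcast, knowing $X_s$ is equivalent to knowing the values of $s$. A receiver of the demand $(s,\mathcal A)$ therefore obtains the values of $\mathcal A$, then those of $s$, then $X_s$, and finally its own message.

In case (b), let $\mathrm{hash}_i$ consist of random parities of the $T$ bits $\mathrm{key}_{f_i}$. By (1), a receiver of the second demand in (2) knows all but at most $TP(i)+o(T)$ of these bits. It obtains at least $TP(i)+t$ parities, so its error probability tends to zero. Any public random choices can be fixed by averaging. ∎

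*Proof of achievability in Theorem 1.* We use covering by random translates, as in [19], [20]. Consider a set of density $\delta$ in the $T$-th power of a finite abelian group. With high probability, a list of $\lceil T^2/\delta\rceil$ random shifts can move every sequence into the set. The same list works for exponentially many such sets. The first successful shift moves a given sequence to a uniform point of the set, and naming it costs $\log(1/\delta)+O(\log T)$ bits.

A single sender shifts the pair into $\Theta^T$ in case (a), and into a type class approaching $P$ in case (b).

For two senders in case (a), take a largest rectangle $A\times B\subseteq\Theta$ and shift separately into $A^T$ and $B^T$. In case (b), take $W$ attaining $C(P)$ and fix a sequence whose type approaches the law of $W$. The senders shift into the conditional type classes of $U$ and $V$ given this sequence, using independent lists. The joint type tends to $P$ in probability, and
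$$\eta=H(U|W)+H(V|W)=H(P)-C(P).$$
Here and below, approximating types are chosen within the supports of the laws they approximate. Lemma 1 applies in every case. ∎

### B. Systems and their types

A function $h$ on the finite subsets of a countable set is *almost entropic* if, on each finite subset, it is a limit of positive multiples of entropy functions. We use the usual notation $h(\cdot|\cdot)$ and $I(\cdot\,;\cdot|\cdot)$. The words "determined" and "independent" mean that these quantities vanish. Conditioning on an infinite set means taking the infimum over its finite subsets.

Almost entropic functions obey the Shannon inequalities and form a closed convex cone [21]. They are therefore closed under conditioning.

We also use the copy operation of Zhang and Yeung [12]. For any subset $\mathcal B$, we can adjoin countably many *copies over $\mathcal B$* of the ground set, keeping $h$ almost entropic. The copies share the elements of $\mathcal B$. Each carries the same function as the original, and each is independent of the rest given $\mathcal B$.

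For finitely many actual random variables, copying is resampling given $\mathcal B$. The general case follows by taking limits along finite subsets. Independence survives because the inequality $h(F|\mathcal B_0,F')\ge h(F|\mathcal B)$ does, for $F$ in one copy, $F'$ in the others, and finite $\mathcal B_0\subseteq\mathcal B$.

A *variable* will mean a function on $\Theta\times\Omega$ that depends on finitely many coordinates. Up to relabelling of values, the variables form a countable set $\mathcal X$. Let $\theta=(U,V)$ be the projection to $\Theta$. Probabilities are computed within a fibre $\{\theta=i\}$. Unused, or *fresh*, coordinates allow us to cut any event in any rational proportions.

A variable $f$ is *full* if $\theta$ is a function of $f$. A variable $e$ is *free of* a full variable $f$ if $e$ has the same conditional law on all level sets of $f$.

**Definition 5 (System).** A system is an almost entropic function $h$ on $\mathcal X$ such that:

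- **(S1)** $h(f|g_1,\dots,g_r)=0$ whenever $f$ is a function of $g_1,\dots,g_r$;
- **(S2)** $I(e;f)=0$ whenever $e$ is free of $f$;
- **(S3)** $I(U;V)=0$.

These axioms mention no distribution on $\Theta$. The next lemma recovers one, in the spirit of the axiomatic characterizations of entropy [22].

**Lemma 2.** *Let $h$ be almost entropic and satisfy (S1) and (S2). There is $Q:\Theta\to[0,\infty)$, called the type of $h$, such that*
$$h(f|\theta)=\sum_iQ(i)\,H(f\mid\theta=i)\qquad\text{for all }f. \tag{3}$$
*Write $|Q|=\sum_iQ(i)$. Then $h(f)\le|Q|\log m$ whenever $f$ takes $m$ values. If $|Q|=1$, then $h(\theta)\le H(Q)$.*

*Proof.* Given an event $E$, choose a full $f$ that determines $1_E$, and a variable $R$ that is uniform on $\mathbb Z_m$ and free of $f$. Put $\mu(E,m)=h(R1_E|f)$.

This number does not depend on the choices. If $R'$ is fresh and uniform on $\mathbb Z_m$, then $R1_E$, $R'1_E$ and $(R+R')1_E$ are pairwise independent given $f$, and any two determine the third. So we may replace $R$ by $R'$. By (S2), we may then refine $f$.

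Axiom (S2) shows that $\mu(E,m)$ is additive over disjoint events, since we can use independent uniform variables on the two events. It also gives $\mu(E,mm')=\mu(E,m)+\mu(E,m')$.

If $g$ has values in $\mathbb Z_m$ and vanishes outside $E$, then for fresh $R$,
$$h(g|f)=h\big((g+R)1_E\mid f,R1_E\big)\le\mu(E,m). \tag{4}$$
Hence $\mu(E,m)$ is nondecreasing in $m$. Comparing powers of $m$ with powers of 2 gives $\mu(E,m)=\mu(E)\log m$, where $\mu$ is finitely additive. Put $Q(i)=\mu(\theta=i)$.

Let $f$ be full, and let $p_z$ be the probability of $\{f=z\}$ in its fibre. Let $g$ consist of the coordinates on which $f$ depends, and suppose it has $m$ values. On $\{f=z\}$, it is uniform on $mp_z$ values. Extend this uniform variable outside $\{f=z\}$ by fresh noise, and call it $R_z$. The $R_z$ are jointly uniform and free of $f$. Given $f$, the variable $g$ is equivalent to $(R_z1_{f=z})_z$. Thus
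$$h(f|\theta)=h(g|\theta)-h(g|f)=\sum_z\mu(f=z)\log(1/p_z). \tag{5}$$

Now let $E$ and $E^c$ partition the fibre of $i$, with probabilities $q$ and $1-q$, where $0<q<1$. For rational $r\in(0,1)$, let $g\in\mathbb Z_m$ be uniform on $rm$ values on $E$, uniform on the other values on $E^c$, and zero outside the fibre. Equations (4) and (5) give
$$\mu(E)\log\frac rq+\mu(E^c)\log\frac{1-r}{1-q}\le0 .$$
Equality holds at $r=q$, so the derivative vanishes there. Hence $\mu(E)=qQ(i)$, and (5) becomes (3).

For $f\in\mathbb Z_m$ and fresh $R$, we have $h(f)=h(f+R|R)\le h(f+R)=|Q|\log m$. Finally, let $|Q|=1$ and let $f$ be uniform on $m_i$ values in fibre $i$, with disjoint value sets. Then
$$h(\theta)+\sum_iQ(i)\log m_i\le\log\sum_im_i .$$
Let the proportions of the $m_i$ tend to $Q$. ∎

When the conditioning variable is full, (3) says that conditional mutual information in $h$ equals the ordinary one, with the fibres weighted by $Q$. We denote the latter by $I_Q$.

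### C. An invariance lemma

For actual random variables, the information that an observation of $X$ gives about something correlated with $X$ depends only on the observation channel. In a system, two observations with the same channel are different elements, and no axiom says that they behave alike. We prove that they do, by deforming one into the other in many small steps whose costs are of second order.

**Lemma 3.** *Fix $Q$ and a full variable $X$. Let $G$ be a real function on full variables such that*
$$0\le G(Z)-G(Z^-)\le I_Q(X;Z|Z^-) \tag{6}$$
*whenever $Z^-$ is a function of $Z$. If the full variables $Z$ and $\tilde Z$ have the same conditional law given $X$, then $G(Z)=G(\tilde Z)$.*

*Proof.* Cut each fibre into equally likely atoms, using the coordinates on which $X,Z,\tilde Z$ depend and one fresh bit. On each level set of $X$, the variable $\tilde Z$ is a rearrangement of $Z$. It suffices to treat one transposition.

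So suppose that $\tilde Z$ arises by exchanging atoms $E\subset\{X=\xi,Z=z\}$ and $E'\subset\{X=\xi,Z=z'\}$, with $z\ne z'$. Both inclusions are proper, because of the fresh bit. The cells $z$ and $z'$ lie in one fibre, and we omit its weight, a constant factor, from the bounds below.

Let $p_0$ and $p_1$ be the laws of $X$ on these two cells. Put $p_x=(1-x)p_0+xp_1$ and $\gamma=\min\{p_0(\xi),p_1(\xi)\}>0$.

Take a small rational $\epsilon>0$. From each of the two cells, remove an event of probability $\epsilon$ that avoids $E\cup E'$ and on which $X$ has the same law as on the cell. Cut the union $\Gamma$ of these events into new cells $\Gamma_0,\dots,\Gamma_m$, each of probability $2\epsilon/(m+1)$, such that $X$ has law $p_{j/m}$ on $\Gamma_j$. Doing this to $Z$ and $\tilde Z$ gives variables $Z_1$ and $\tilde Z_1$.

By (6), splitting off the two events does not change $G$. The variables before and after recutting have a common coarsening, in which $\Gamma$ is one cell. Hence
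$$|G(Z)-G(Z_1)|,\ |G(\tilde Z)-G(\tilde Z_1)|\le2\epsilon\log|\operatorname{range}X|. \tag{7}$$

Arrange the cells in a chain: the remainder of $z$, then $\Gamma_0,\dots,\Gamma_m$, then the remainder of $z'$. Consider exchanging equally likely subsets of $\{X=\xi\}$ between neighbouring cells. This preserves the probability of each cell and the law of $X$ on it. Merging the two cells gives a common coarsening. So by (6), the exchange leaves $G$ unchanged at either end of the chain, and between $\Gamma_j$ and $\Gamma_{j+1}$ it changes $G$ by at most $4\epsilon\delta_j/(m+1)$, where
$$\delta_j=H(p_{(j+1/2)/m})-\tfrac12H(p_{j/m})-\tfrac12H(p_{(j+1)/m}).$$

Cut each of $E$ and $E'$ into $\lceil(m+1)/(2\epsilon\gamma)\rceil\le(m+1)/(\epsilon\gamma)$ equal packets. Every $\Gamma_j\cap\{X=\xi\}$ contains a set of the size of a packet. We can therefore transpose a packet of $E$ with a packet of $E'$ by neighbouring exchanges, using each link at most twice and restoring every $\Gamma_j$. Doing so for all packets gives
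$$|G(Z_1)-G(\tilde Z_1)|\le\frac8\gamma\sum_{j=0}^{m-1}\delta_j .$$

Put $\Delta_k=H(p_{(k+1)/2m})-H(p_{k/2m})$. By concavity, $\Delta_k$ is nonincreasing, so
$$\sum_j\delta_j=\tfrac12\sum_j(\Delta_{2j}-\Delta_{2j+1})\le\tfrac12(\Delta_0-\Delta_{2m-1}).$$
This tends to zero as $m\to\infty$, by continuity of entropy. Let $m\to\infty$, and then let $\epsilon\to0$ in (7). ∎

### D. Splitting a system

If $U$ and $V$ were independent sequences of letters, we could draw an independent copy $V'$ of $V$ and divide the positions according to whether $V'=v_0$. A system has no positions, and no variable that combines $V$ with $V'$. We overcome this by covering the would-be positions with copies of a random bit, each of which can be combined with $V$.

**Lemma 4.** *Let $h$ be a system of type $Q$, and let $v_0\in\mathcal V$. There are systems $h_1,h_2$ of types $Q_1,Q_2$ such that $h_1(\theta)+h_2(\theta)=h(\theta)$, $Q_1+Q_2=Q$, and*
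$$Q_2(U=u_0)=\tfrac12\,Q(U=u_0,V\ne v_0)\qquad\text{for all }u_0\in\mathcal U. \tag{8}$$

*Proof. Step 1: Two rounds of copying.* Make a copy $\mathcal X'$ of $\mathcal X$ over the set of all functions of $U$ and the coordinates. Let $V'$ be the copy of $V$. By (S2), (S3) and the copy property, the elements $U$, $V$, $V'$ and the coordinates are mutually independent. We name elements of $\mathcal X'$ by their formulas in $U$, $V'$ and the coordinates.

Let $\sigma$ be the first coordinate, and put $\tau=\sigma1_{V'\ne v_0}\in\mathcal X'$. Let $\mathcal X_0\subset\mathcal X$ consist of the variables that do not depend on $\sigma$. Renumbering coordinates identifies $\mathcal X_0$ with $\mathcal X$.

Let $\mathcal B$ consist of all elements determined by $U,V,V',\tau$ and the coordinates other than $\sigma$. It contains $\mathcal X_0$. Make copies $j=1,2,\dots$ of $\mathcal X\cup\mathcal X'$ over $\mathcal B$, indicated by superscripts. Since $h(\sigma|\mathcal B)=h(\sigma|V',\tau)$, the copy property gives
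$$(\sigma^1,\dots,\sigma^j)\text{ is independent of }\mathcal B\text{ and all later copies jointly, given }(V',\tau). \tag{9}$$
Put $K=\{V',\tau,\sigma^1,\sigma^2,\dots\}$. As $(V',\tau)$ is independent of $\mathcal X_0$, (9) shows that $K$ is independent of $\mathcal X_0$.

*Step 2: The two systems.* Let $[f]$ be the variable that equals $f$ when $\sigma=1$ and a blank when $\sigma=0$. For $f\in\mathcal B$, put $f^*=\{[f]^j:j\ge1\}$. This set is determined by $f$ and $K$. Let $\mathcal Y$ be the union of the sets $g^*$ over $g\in\mathcal X_0$. For $f\in\mathcal X_0$, define
$$h_1(f)=\lim_j h([f]^1,\dots,[f]^j\mid K),\qquad h_2(f)=h(f\mid K,\mathcal Y),$$
and treat finite sets of variables as tuples. Both functions are almost entropic and satisfy (S1). Since $h_1(f)=h(f)-h(f|K,f^*)$, we have $h_1+h_2\le h$.

We claim that
$$I(f;\mathcal Y\mid K,f^*)=0\qquad\text{for every full }f\in\mathcal X_0. \tag{10}$$
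Given $g\in\mathcal X_0$, define $e=(e_z)_z$ as follows. On $\{f=z\}$, let $e_z=g$. Elsewhere, let $e_z$ be a fresh sample from the law of $g$ on $\{f=z\}$. Then $e$ is free of $f$, and $g$ is a function of $(f,e)$. So $g^*$ is determined by $(f^*,e,K)$, while $e$ is independent of $(f,K)$. This proves (10).

Therefore $h_1+h_2=h$ on full variables. Suppose that $I(e;f)=0$ in $h$ and that the pair $(e,f)$ is full. The corresponding mutual informations in $h_1$ and $h_2$ are nonnegative, and their sum is at most zero. This proves (S2) and (S3) for both functions. By (3), $Q_1+Q_2=Q$.

*Step 3: Covering.* Let $R\ne\sigma$ be a binary coordinate. Put
$$r=R1_{U=u_0},\qquad x=r1_{V'=v_0},\qquad y=r\tau .$$
All three lie in $\mathcal B$. Put $W=([x]^1,\dots,[x]^j)$ and $a_j=h(x|U,V',\tau,W)$. We show that $a_{j+1}\le a_j/2$.

Work in copy $j+1$ of $\mathcal X'$, which is a system of type $Q$, and drop its superscript. Let
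$$X=(U,V',\tau,x),\qquad Z=(U,V',\tau,[x]).$$
Define $\tilde Z$ like $Z$, but with $\sigma$ replaced by $1-\sigma$ on $\{V'=v_0\}$. Then $Z$ and $\tilde Z$ have the same law given $X$.

The tuple $W$ is determined by $x,\sigma^1,\dots,\sigma^j$. By (9), it is independent of the present copy given $X$. Hence, for full $Z_0$ and a full function $Z_0^-$ of it,
$$0\le I(W;Z_0|Z_0^-)\le I(X;Z_0|Z_0^-)=I_Q(X;Z_0|Z_0^-).$$
Lemma 3, applied to $G=I(W;\cdot)$, gives $I(W;Z)=I(W;\tilde Z)$.

Also $I(W;X,Z)=I(W;X)=I(W;X,\tilde Z)$, so $I(W;x|Z)=I(W;x|\tilde Z)$. By (3), $h(x|Z)=h(x|\tilde Z)$. It follows that
$$h(x|\tilde Z,W)=h(x|Z,W)=a_{j+1}.$$
Each of $Z$ and $\tilde Z$ determines $(U,V',\sigma)$. Given this triple, each is determined by $x$, and together they determine $x$. Submodularity now gives
$$2a_{j+1}\le h(x|U,V',\sigma,W)\le a_j .$$
Thus $x$ is determined by $(U,K,x^*)$.

*Step 4: The type.* By (3), and by (10) with $f=(r,\theta)$,
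$$Q_2(U=u_0)=h_2(r|\theta)=h(r\mid\theta,K,r^*).$$
Given $(U,K)$, the set $r^*$ is equivalent to $(x^*,y)$. By Step 3, it is therefore equivalent to $(x,y)$. Using (9) and the independence of $V$ from $\mathcal X'$, we obtain
$$Q_2(U=u_0)=h(r\mid U,V',\tau,x,y).$$
This is a quantity within $\mathcal X'$. The conditioning leaves $r$ a fair bit exactly when $U=u_0$, $V'\ne v_0$ and $\sigma=0$, and otherwise determines it. Equation (3) gives (8). ∎

**Theorem 2.** *Every system of type $Q$ with $|Q|=1$ satisfies*
$$h(\theta)\le H(Q)-C(Q)\le\log\rho(\Theta).$$

*Proof.* By Lemma 2, the systems with $|Q|=1$ form a compact set under pointwise convergence, and $Q$ depends continuously on $h$. Fix $\lambda\in\mathbb R^\Theta$. Among the systems maximizing $h(\theta)+\langle\lambda,Q\rangle$, choose one that maximizes $\sum_uQ(U=u)^2$.

Take any $v_0$ with $Q(V\ne v_0)>0$, and apply Lemma 4. Both $|Q_1|$ and $|Q_2|$ are positive. The first objective is additive, so $h_1/|Q_1|$ and $h_2/|Q_2|$ also maximize it. The second objective is strictly convex in the $U$-marginal, so their $U$-marginals must equal that of $Q$.

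By (8), $U$ is then independent of the event $\{V=v_0\}$ under $Q$. This also holds trivially when $Q(V\ne v_0)=0$. Hence $Q$ is a product distribution, and Lemma 2 gives $h(\theta)\le H(Q)$ for the chosen system.

Consequently, every system with $|Q|=1$ satisfies
$$h(\theta)+\langle\lambda,Q\rangle\le\max_{Q'}\big(H(Q')+\langle\lambda,Q'\rangle\big),$$
where $Q'$ ranges over the product distributions supported on $\Theta$. These form a compact set whose convex hull contains every distribution on $\Theta$. Since $\lambda$ is arbitrary, the separating hyperplane theorem bounds $h(\theta)$ by the largest average entropy in a product decomposition of $Q$. This is $H(Q)-C(Q)$. ∎

### E. From index codes to systems

*Proof of the converse in Theorem 1.* It suffices to consider vanishing error. Put
$$\eta_n=\big(\kappa_n-\bar\beta(D_n,G_n)\big)/L .$$
By achievability, $\eta_n\ge0$.

*Step 1: One random variable per symbol.* Fix $n$ and a code with error probability $\epsilon$. For each symbol $s$, draw a codebook of $2^{w_st}$ independent uniform values for the messages attached to $s$. Let an independent uniform index $W_s$ select the actual messages, and let $\Phi$ denote all the codebooks. Averaged over $\Phi$, the messages are uniform.

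Consider a demand $(s,\mathcal A)$. Given $\mathcal C$ and the messages attached to $\mathcal A$, call a value of the messages attached to $s$ *consistent* if the decoders of this demand reproduce their bundle from the other bundles. Exactly a fraction $2^{-w_st}$ of all values is consistent. The true entry is consistent with probability at least $1-\epsilon$. The expected number of other consistent codebook entries is at most one. Hence
$$H(W_s\mid W_{\mathcal A},\mathcal C,\Phi)\le2+\epsilon w_st .$$

Take codes approaching $\bar\beta(D_n,G_n)$, and a subsequential limit $g$ of the functions $\mathcal A\mapsto H(W_{\mathcal A}|\mathcal C,\Phi)/(Lt)$. Then $g$ is almost entropic, $g(s)\le w_s/L$, and $g(s|\mathcal A)=0$ for every demand.

Write $c=(c_1,\dots,c_n)$, and let $w_c$ be the width of each $c_k$. The source symbols determine the others, and the broadcast removes at most its own length in entropy. So
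$$g(u,v,c)\ge\eta_n+nw_c/L-2/L. \tag{11}$$
Given $\Phi$ and the common indices, the private indices that produce a given $\mathcal C$ form a rectangle. Therefore
$$I_g(u;v|c)=0. \tag{12}$$

*Step 2: Choosing one index $k$.* In this step and the next, $o(1)$ refers to $n\to\infty$. Equation (11) gives $g(u,v|c)\ge\eta_n-o(1)$ and $g(c|u,v)\ge nw_c/L-O(1)$. By subadditivity, some $k$ has
$$g(c_k|u,v)\ge w_c/L-o(1).$$

Let $F$ be the set of tab and ptr symbols for this $k$, and let $\phi$ be the logarithm of the product of their alphabet sizes. The alphabet of $c_k$ has logarithmic size $\phi+\log|\Omega_n|$. By our choice of $L$,
$$g(F)\le\phi+o(1),\qquad g(\mathrm{key}_\omega)\le\log|\Omega_n|+o(1),$$
where $\mathrm{key}_\omega$ belongs to the projection onto $\Omega_n$. The symbols $(u,v,F,\mathrm{key}_\omega)$ determine $c_k$. It follows that
$$I_g(F;u,v)=o(1),\qquad g(\mathrm{key}_\omega|u,v,F)\ge\log|\Omega_n|-o(1). \tag{13}$$

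Adjoin a copy $\hat c$ of $c$ over $\{u,v\}$. For subsets $\mathcal E\subseteq\mathcal F_n$, define
$$h_n(\mathcal E)=g\big((\mathrm{key}_f)_{f\in\mathcal E}\mid F,\hat c\big).$$
By (1), $h_n$ satisfies (S1), and $h_n(f)\le\log m_f+1/L$. Also $I_g(F;u,v|\hat c)\le I_g(F;u,v)$, and $(u,v,\hat c)$ has the same entropies as $(u,v,c)$. Thus (12) and (13) give
$$h_n(\theta)\ge\eta_n-o(1),\qquad I_{h_n}(U;V)=o(1),\qquad h_n(\omega|\theta)\ge\log|\Omega_n|-o(1).$$

*Step 3: The limit.* Every variable is equivalent to a member of $\mathcal F_n$ for all large $n$. A diagonal subsequence gives an almost entropic $h$ on $\mathcal X$ that satisfies (S1), (S3) and $h(\theta)\ge\limsup\eta_n$.

Let $R$ be uniform on $m$ values and free of $\theta$. For large $n$, there is $R'\in\mathcal F_n$ with $|\Omega_n|/m$ values such that $(\theta,R,R')$ determines $\omega$. Hence $h_n(R|\theta)\ge\log m-o(1)$, and so
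$$h(R)=h(R|\theta)=\log m. \tag{14}$$

Now let $e$ be free of a full $f$. Using separate fresh coordinates, refine $e$ to a uniform variable $R$, and refine $f$ within each fibre to a uniform variable $R'$. The pair $(R,R')$ is uniform and free of $\theta$. By (14),
$$I(e;f)\le I(R;\theta,R')=0 .$$
Thus $h$ is a system, and its type has $|Q|=1$.

In case (b), the second demand in (2) gives $h(f_i|\theta)\le P(i)$. By (3), this says $Q(i)\le P(i)$ for all $i$, so $Q=P$. Theorem 2 now gives the two-sender converse in both cases.

For a single sender, the same argument gives everything except (12) and (S3). Lemma 2 then gives $\limsup\eta_n\le H(Q)$. This is at most $\log|\Theta|$ in case (a), and equals $H(P)$ in case (b). ∎

### F. Which resources help the senders

For a box $p$, let $\nu(p)$ be its number of input pairs. Let $P_p$ be the law of $((X,A),(Y,B))$ when the inputs $X,Y$ are independent and uniform, and let $\Theta_p$ be its support.

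**Theorem 3.** *Let $\mathcal R$ be a resource.*

*(a) Some TSUIC problem has $\beta^{\mathcal R}<\beta$ if and only if some $p\in\mathcal R$ satisfies*
$$\rho(\Theta_p)<\nu(p).$$
*In that case, some problem even has $\beta^{\mathcal R}<\bar\beta$.*

*(b) Some TSUIC problem has $\bar\beta^{\mathcal R}<\bar\beta$ if and only if some $p\in\mathcal R$ satisfies*
$$C(P_p)>H(A,B|X,Y).$$

*Proof.* The inequality in (b) is equivalent to $H(P_p)-C(P_p)<\log\nu(p)$.

*Sufficiency.* Build $(D_n,G_n)$ from $\Theta_p$ or $P_p$, with $\mathcal U$ and $\mathcal V$ the products of the input and output groups. On a letter $(x,a_0)$, sender $S_1$ feeds $x$ to the box, obtains $a$, and announces $a-a_0$. Sender $S_2$ acts likewise. In case (b), a public random shift first makes the inputs uniform.

This meets the hypothesis of Lemma 1 with $\eta=\log\nu(p)$. The assisted rate is therefore at most $\kappa_n-L_n\log\nu(p)$. By Theorem 1, this is less than $\bar\beta(D_n,G_n)$ for large $n$.

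*Necessity.* Suppose that no box satisfies the inequality. Take an assisted code of length $\ell$ and error probability at most $\epsilon$, with $\epsilon=0$ in (a) and $\epsilon>0$ in (b). Write $c$ for the common messages, and $x,y$ for the private ones. Fixing $c$ gives a box in $\mathcal R$ with $\nu$ input pairs, where $\log\nu=t(|\mathcal P_1|+|\mathcal P_2|)$.

Let $c$ be uniform. In (a), given $c$, let $((x,\mathcal C_1),(y,\mathcal C_2))$ be uniform on a largest rectangle in the support of this box, and let $W$ be constant. In (b), use the actual law, and let $W$ attain the common information for each $c$.

In both cases, $H(x,y,\mathcal C|c,W)\ge\log\nu$, and $x$ and $y$ are independent given $(c,W,\mathcal C)$. Hence
$$H(c|\mathcal C)+H(x|c,W,\mathcal C)+H(y|c,W,\mathcal C)\ge H(c|\mathcal C)+\log\nu-H(\mathcal C|c)\ge(N-\ell)t. \tag{15}$$

We build an unassisted code on $T$ blocks by the covering argument of Section III-A.

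1. Fix a sequence of $T$ codewords whose type approaches the law of $\mathcal C$.
2. Sender $S_1$ announces a shift that moves the common messages into their conditional type class. Sender $S_2$ can compute this shift itself.
3. From the result, both compute the same sequence of values of $W$ with the appropriate conditional type.
4. Each sender announces a shift that moves its private messages into their conditional type class given $(c,W,\mathcal C)$.

By (15), the announcements take at most $\ell tT+o(T)$ bits. Each receiver shifts its side information, applies the assisted decoder blockwise with the fixed codewords, and removes the shift from its estimate.

In (a), every shifted block can produce its fixed codeword in the assisted code. So there is no error, and $\beta\le\ell$.

In (b), with probability tending to one, at most a fraction $2\epsilon$ of the blocks is decoded wrongly. A random hash of $\lceil(1+3\epsilon t)T\rceil$ bits of each message, sent by a sender that holds it, corrects these errors. Hence $\bar\beta\le\ell+N(1/t+3\epsilon)$.

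Taking assisted codes that approach the assisted rate completes both cases. ∎

**Corollary 1.** *There is a TSUIC problem on which entangled senders achieve, with zero error, a rate strictly less than $\bar\beta(D,G_o)$.*

*Proof.* In the magic-square game [23], [24], one party receives a row of a $3\times3$ array and fills it with bits of even parity. The other receives a column and fills it with bits of odd parity. They win if they agree on the shared cell. With two maximally entangled pairs of qubits, they always win [25]. This box has $\nu(p)=9$.

Consider a rectangle of winning pairs that involves $i$ rows and $j$ columns. The $ij$ shared cells are constant throughout the rectangle. Each row then has at most $2^{\max(2-j,0)}$ fillings, and each column at most $2^{\max(2-i,0)}$.

The rectangle therefore has size at most $\psi(i)\psi(j)$, where $\psi(1)=\psi(2)=2$ and $\psi(3)=3$. The parity conditions exclude $i=j=3$. Thus $\rho(\Theta_p)\le6<9$, and Theorem 3(a) applies. ∎
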